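\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
Ergodicity of Finite-State Zero-Sum Games\\ under Time-Dependent Perturbations
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hnorm}[1]{\|#1\|_{\mathrm{H}}}
\DeclareMathOperator{\range}{rg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
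\newtheorem{example}[theorem]{Example}

\begin{document}

\maketitle

\begin{abstract}
Hochart proved that the ergodic equation of a zero-sum stochastic game with $n$ states is solvable for all state-dependent perturbations of the payments exactly when the slice spaces of its Shapley operator $T$ are bounded.
We extend this theorem to perturbations that change at every stage and are known to the players in advance.
In a given stationary ergodic environment, the mean payoff exists and is independent of the initial state for all integrable perturbations if, and only if, $T^m$ has bounded slice spaces for each period $m \leq \binom{n}{\lfloor n/2 \rfloor}$ of the environment.
This bound is optimal.
In particular, Hochart's condition suffices when the environment has no period other than $1$.
The stationary ergodic equation is solvable for all environments and all integrable perturbations if, and only if, all the powers up to the same bound have bounded slice spaces.
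These results follow from two characterizations valid for nonexpansive maps on any finite-dimensional normed space.
We also show that an $m$-accretive map on such a space is surjective exactly when its implicit scheme is ultimately bounded under arbitrary bounded forcing.
\end{abstract}

\section{INTRODUCTION}

The long-run behavior of a zero-sum stochastic game with $n$ states is encoded in its Shapley operator $T: \R^n \to \R^n$.
With $e = (1,\dots,1)$, any solution $(\lambda,u) \in \R \times \R^n$ of the {\em ergodic equation}
\begin{equation}
  \label{eq:ergodic}
  T(u) = \lambda e + u
\end{equation}
certifies that the mean payoff equals $\lambda$ from all initial states.
The game is {\em ergodic}~\cite{AGH15} if~\eqref{eq:ergodic} is solvable for each operator $g+T$, $g \in \R^n$.
Hochart~\cite[Th.~9]{Hoc16} showed that this is equivalent to the boundedness of the slice spaces of Gaubert and Gunawardena~\cite{GG04}.
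He derived this from a surjectivity theorem for accretive maps, and later allowed any Shapley operator at bounded distance from $T$ as a perturbation~\cite{Hoc19}.
Akian, Gaubert and Hochart~\cite{AGH20} gave an equivalent combinatorial condition, and Lins~\cite{Lin22} extended it to polyhedral norms.
In all these results, the perturbation is the same at every stage.

Our first question is whether the mean payoff remains independent of the initial state when the perturbation varies in time.
This can fail.
The chain that alternates between two states is ergodic, but a bonus that also alternates between them is always collected from one initial state and never from the other.
For stationary sequences of Shapley operators, the largest and the smallest value have growth rates~\cite{Vin97}, and much more is known in the max-plus linear case~\cite{Mai97,Mer08}.
For general nonexpansive maps, Gou\"ezel and Karlsson~\cite{GK20} describe the direction in which random orbits escape, but their theorem does not decide whether the escape rate is zero.

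Our second question is whether the time-dependent version of~\eqref{eq:ergodic} has a solution.
Positive answers are known under assumptions that make the iteration forget its starting point, such as strict monotonicity~\cite{EP10} or the coupling conditions of~\cite{Mai97}.
An ergodic game need not have such a property: the solution $u$ of~\eqref{eq:ergodic} may fail to be unique up to a constant.

We answer both questions with necessary and sufficient conditions, starting with nonexpansive maps on a finite-dimensional normed space.
In a stationary ergodic environment, if some integrable perturbation produces linear growth, then so does a trigonometric polynomial whose frequencies are eigenvalues of the environment (Theorem~\ref{thm:resonance}).
Hence Hochart's condition, unchanged, rules out linear growth in all weakly mixing environments.
If no trigonometric polynomial at all produces linear growth, then all bounded perturbations give bounded orbits and all integrable stationary ones admit stationary solutions (Theorem~\ref{thm:uniform}).
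For averaged maps and resolvents, this stronger property is again equivalent to Hochart's condition (Theorem~\ref{thm:regular}).
For games, both questions reduce to the slice spaces of finitely many powers of $T$ (Theorems~\ref{thm:game-mean} and~\ref{thm:game-equation}).
The theorem of~\cite{Hoc16} corresponds to a one-point environment, and we use it in the proofs.

\section{PRELIMINARIES ON NONEXPANSIVE MAPS}

\subsection{Constant Perturbations}

Let $(\X,\|\cdot\|)$ be a nonzero finite-dimensional real normed space, and let $T: \X \to \X$ be nonexpansive, that is, $1$-Lipschitz.
We call $T$ {\em ergodic} if $g+T$ has a fixed point for every $g \in \X$.
A linear form $\xi$ {\em norms} a vector $x$ if $\|\xi\| \leq 1$ and $\xi(x) = \|x\|$.

\begin{theorem}[Hochart {\cite[Cor.~4]{Hoc16}}]
  \label{thm:hochart}
  The map $T$ is ergodic if, and only if, $\S_\alpha(T) := \{x \mid \|x - Tx\| \leq \alpha\}$ is bounded for every $\alpha \geq 0$.
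\end{theorem}

Thus a nonexpansive map at bounded distance from an ergodic one is ergodic.
We often use the following consequence of nonexpansiveness: for any sequence $(x_i)$,
\begin{equation}
  \label{eq:shadow}
  \|x_k - T^k x_0\| \leq \sum_{i<k} \|x_{i+1} - Tx_i\| .
\end{equation}

For a nonexpansive self-map $G$ of a Banach space $\Y$, Kohlberg and Neyman~\cite{KN81} proved that the {\em escape rate} satisfies
\begin{equation}
  \label{eq:KN}
  \rho(G) := \lim_{k \to \infty} \frac{\|G^k 0\|}{k} = \inf_{y \in \Y} \|Gy - y\| .
\end{equation}
The next lemma is implicit in the proof of~\cite[Th.~3.1]{Lin22}.

\begin{lemma}
  \label{lem:nonergodic}
  If $T$ is not ergodic, then $\rho(a+T) > 0$ for some $a \in \X$.
\end{lemma}

\begin{proof}
  Take $\alpha$ and $x_j \in \S_\alpha(T)$ with $\|x_j\| \to \infty$ and $x_j / \|x_j\| \to z$.
  Given $y \in \X$, let $\xi_j$ norm $x_j - y$.
  Then $\xi_j(z) \to 1$ and
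  $\xi_j(y - Ty) \leq \|x_j - Ty\| - \|x_j - y\| \leq \alpha$.
  So $\|(\alpha+1) z + Ty - y\| \geq 1$ for all $y$, and~\eqref{eq:KN} applies.
\end{proof}

The following lemma says that pushing in the direction of escape increases the escape rate linearly.
The linear form in its proof is of the kind introduced in~\cite{KN81}.

\begin{lemma}
  \label{lem:push}
  Let $G$ be a nonexpansive self-map of a Banach space $\Y$, and let $w$ be the weak limit of a subsequence of $(G^k 0 / k)$.
  Then, for all $y \in \Y$ and $M \geq 0$,
  \[
    \|M w + Gy - y\| \geq (M+1) \rho(G) .
  \]
\end{lemma}

\begin{proof}
  Put $d_k = \|G^k y - y\|$ and let $\xi_k$ norm $G^k y - y$.
  For $k \geq j$,
  \[
    \xi_k(G^j y - y) \geq d_k - \|G^k y - G^j y\| \geq d_k - d_{k-j} .
  \]
  Since $d_k / k \to \rho(G)$, the Ces\`aro means in $k$ of the right-hand side tend to $j \rho(G)$.
  A weak$^*$ cluster point $\xi$ of the Ces\`aro means of $(\xi_k)$ therefore satisfies $\|\xi\| \leq 1$ and $\xi(G^j y - y) \geq j \rho(G)$ for all $j$.
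  As $\|G^j y - G^j 0\| \leq \|y\|$, this gives $\xi(w) \geq \rho(G)$.
  Now apply $\xi$ to $M w + Gy - y$.
\end{proof}

\subsection{Behavior at Infinity}

Given an integer $q \geq 1$, we say that $T$ is {\em $q$-regular} if, for every $\eps > 0$, there are $N$ and $r$ such that
\begin{equation}
  \label{eq:regular}
  \|T^{N+q} x - T^N x\| \leq \eps \|x\| \quad \text{whenever } \|x\| \geq r .
\end{equation}
The left-hand side is nonincreasing in $N$.
So $N$ can be increased at will, and $T^q$ is $1$-regular when $T$ is $q$-regular.

The map $T$ is {\em averaged} if $T = \delta \, \id + (1-\delta) S$ with $S$ nonexpansive and $0 < \delta < 1$.
It is {\em firmly nonexpansive} if $\|Tx - Ty\| \leq \|t(x-y) + (1-t)(Tx - Ty)\|$ for all $x,y$ and $t > 0$.
A norm is {\em polyhedral} if its unit ball is a polytope.

\begin{lemma}
  \label{lem:regular}
  Averaged maps and firmly nonexpansive maps are $1$-regular.
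  If the norm is polyhedral, there is an integer $q$ such that every nonexpansive map is $q$-regular.
\end{lemma}

\begin{proof}
  Let $L: \X \to \X$ be nonexpansive with $L0 = 0$.
  It is known that $\|L^{j+q} z - L^j z\| \to 0$ for all $z$ in three cases:
  with $q=1$ if $L$ is averaged~\cite{Ish76};
  with $q=1$ if $L$ is firmly nonexpansive~\cite{RS87};
  and with $q$ depending only on the norm if the norm is polyhedral, since bounded orbits then converge to periodic orbits of uniformly bounded period~\cite[Ch.~4]{LN12}.

  Suppose that~\eqref{eq:regular} fails for some $\eps$, with the corresponding $q$.
  Choose $x_N$ with $r_N := \|x_N\| \geq N$ and $\|T^{N+q} x_N - T^N x_N\| > \eps r_N$.
  Along a subsequence, $x_N / r_N \to z$, and the maps $T(r_N \, \cdot)/r_N$ converge locally uniformly to a nonexpansive map $L$ with $L0 = 0$.
  This map is averaged, or firmly nonexpansive, if $T$ is.
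  By monotonicity in $N$, we get $\|L^{j+q} z - L^j z\| \geq \eps$ for all $j$, a contradiction.
\end{proof}

\subsection{Stationary Perturbations}

An {\em environment} is a standard probability space $\Omega$ with an invertible ergodic measure-preserving map $\theta$.
Relations on $\Omega$ are understood almost surely.
An {\em integrable perturbation} of $T$ is a family $F = (F_\omega)$ of nonexpansive self-maps of $\X$, measurable in $\omega$, such that
\[
  b(\omega) := \sup_{x \in \X} \|F_\omega x - Tx\|
\]
has finite expectation $\beta$.
An example is $F_\omega = g(\omega) + T$ with $g \in L^1 := L^1(\Omega;\X)$, which we denote by $g+T$.
Put
\begin{equation}
  \label{eq:value}
  v_k(\omega) := F_\omega \circ F_{\theta \omega} \circ \dots \circ F_{\theta^{k-1} \omega} (0) .
\end{equation}
We have $\|v_{k+j}\| \leq \|v_k\| + \|v_j\| \circ \theta^k$.
By Kingman's theorem, $\|v_k\| / k$ converges almost surely and in mean to a constant $\rho(F)$.
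The formulas
\[
  (\bF u)(\omega) = F_\omega(u(\theta\omega)), \qquad (\bT u)(\omega) = T(u(\theta\omega))
\]
define nonexpansive self-maps of $L^1$, at distance at most $\beta$ from each other.
Moreover $v_k = \bF^k 0$, so $\rho(F) = \rho(\bF)$.

An {\em eigenfunction} is a measurable $f: \Omega \to \mathbb{C}$ with $|f| = 1$ and $f \circ \theta = \zeta f$ for some scalar $\zeta$, its {\em eigenvalue}.
A {\em trigonometric polynomial} on $\Omega$ is the real part of a finite sum $\sum_j f_j a_j$, with eigenfunctions $f_j$ and vectors $a_j$ in the complexification of $\X$.
The environment is {\em weakly mixing} if its eigenfunctions are constant.
An integer $m \geq 1$ is a {\em period} of the environment if there is a measurable partition $(\Omega_j)_{j \in \Z/m\Z}$ with $\theta \Omega_j = \Omega_{j+1}$.

Let $\K$ be the $\sigma$-algebra generated by the eigenfunctions.
We use three standard facts, for which see~\cite{EW11}.
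\begin{itemize}
  \item Trigonometric polynomials are dense among the $\K$-measurable elements of $L^1$.
  \item If $f$ is real and bounded and $\E(f \mid \K) = 0$, then the Ces\`aro means of $|\E(f \cdot f \circ \theta^j)|$ tend to $0$.
  \item The $\sigma$-algebra of $\theta^q$-invariant sets is generated by a partition $(\Omega_j)_{j \in \Z/m\Z}$ as above.
\end{itemize}

Replacing $T$ by $T - T0$ does not change the class of integrable perturbations.
By~\eqref{eq:shadow}, it does not affect $q$-regularity, the ergodicity of any power, or the conditions in Theorems~\ref{thm:resonance} and~\ref{thm:uniform}.
In the proofs of Theorems~\ref{thm:resonance}, \ref{thm:uniform} and~\ref{thm:regular} and of Proposition~\ref{prop:direction}, we therefore assume that $T0 = 0$.
Then $\|Tx\| \leq \|x\|$ for all $x$.

\section{ESCAPE RATES IN A GIVEN ENVIRONMENT}

\subsection{Nonresonance Conditions}

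The next theorem is a nonlinear counterpart of the classical fact that a product of two ergodic systems can only lose ergodicity through a common eigenvalue.

\begin{theorem}
  \label{thm:resonance}
  Let $T$ be a nonexpansive self-map of a finite-dimensional normed space, and fix an environment.
  The following are equivalent:
  \begin{enumerate}
    \item $\rho(F) = 0$ for every integrable perturbation $F$ of $T$;
    \item the equation $u = g + T(u \circ \theta)$ has a solution $u \in L^1$ for all $g$ in a dense subset of $L^1$;
    \item $\rho(g+T) = 0$ for every trigonometric polynomial $g$ on $\Omega$.
  \end{enumerate}
  If the environment is weakly mixing, they hold if, and only if, $T$ is ergodic.
  If the norm is polyhedral, they hold if, and only if, $T^m$ is ergodic for every period $m$ of the environment.
\end{theorem}

The proof rests on the following description of the direction of escape.
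Its averaging step is modeled on the van der Corput proof of the uniform Wiener--Wintner theorem of Bourgain~\cite{Bou90}.

\begin{proposition}
  \label{prop:direction}
  For every integrable perturbation of $T$, the sequence $(v_k / k)$ has a weakly convergent subsequence in $L^1$.
  The limit $w$ of any such subsequence is $\K$-measurable.
  If $T$ is $q$-regular, then $w \circ \theta^q = w$.
\end{proposition}

\subsection{Proofs and Sharpness}

{\em Proof of Proposition~\ref{prop:direction}.}
Since $\|v_k\| \leq \sum_{i<k} b \circ \theta^i$, the sequence $(v_k / k)$ is uniformly integrable, which gives the first assertion.
Both $\|v_{k+i} - v_k\|_{L^1}$ and $\|v_{k+i} - \bT^i v_k\|_{L^1}$ are at most $i\beta$.
Composing with $\theta^{-i}$, we obtain
\begin{equation}
  \label{eq:transport}
  \|v_k \circ \theta^{-i} - T^i \circ v_k\|_{L^1} \leq 2 i \beta \qquad (i,k \geq 0) .
\end{equation}

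Let $f$ be real, with $|f| \leq 1$ and $\E(f \mid \K) = 0$.
We claim that $\E(f w) = 0$.
Fix $\eps > 0$ and cover the unit ball of $\X$ by $P$ sets of diameter at most $\eps$.
Choose an integer $H$ such that
\[
  \frac{P^2}{H^2} \sum_{0 \leq p,p' < H} |\E(f \cdot f \circ \theta^{p-p'})| \leq \eps^2 .
\]
Let $\mathcal{B}$ be the finite family of subsets of $\{0,\dots,H-1\}$ with at least $H/P$ elements.
For $B \in \mathcal{B}$, put $f_B = |B|^{-1} \sum_{p \in B} f \circ \theta^{-p}$.
Then $\E f_B^2 \leq \eps^2$, so $\E |f_B| \leq \eps$.

Let $x \in \X$ and $x_i = T^i x$, so that $\|x_i\| \leq \|x\|$.
By the pigeonhole principle, there is $B \in \mathcal{B}$ such that $\|x_p - x_{p'}\| \leq \eps \|x\|$ for $p,p' \in B$.
Nonexpansiveness gives
\[
  \|x_{i+p} - x_{i+p'}\| \leq \eps \|x\| \qquad (i \geq 0, \; p,p' \in B) .
\]
Consider the mean $N^{-1} \sum_{i<N} f(\theta^{-i}\omega) x_i$.
Shifting the index by $p \in B$ changes it by at most $2H \|x\| / N$.
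Average these shifted means over $p \in B$, and replace each $x_{i+p}$ by $x_{i+p'}$ for one fixed $p' \in B$.
This yields, for all $x$ and $\omega$,
\begin{equation}
  \label{eq:WW}
  \Big\| \frac{1}{N} \sum_{i<N} f(\theta^{-i}\omega) \, T^i x \Big\| \leq \Delta_N(\omega) \|x\| ,
\end{equation}
where
\[
  \Delta_N := \frac{2H}{N} + \eps + \max_{B \in \mathcal{B}} \frac{1}{N} \sum_{i<N} |f_B| \circ \theta^{-i} .
\]
The function $\Delta_N$ is bounded and does not depend on $x$.
By the ergodic theorem, $\limsup_N \E \Delta_N \leq 2\eps$.

Since $\theta$ preserves the measure, $\E(f v_k)$ is the expectation of $N^{-1} \sum_{i<N} (f v_k) \circ \theta^{-i}$.
Using~\eqref{eq:transport}, and then~\eqref{eq:WW} with $x = v_k(\omega)$, we get
\[
  \|\E(f v_k)\| \leq \E(\Delta_N \|v_k\|) + 2 N \beta .
\]
Dividing by $k$ and passing to the limit gives $\|\E(f w)\| \leq \rho(F) \, \E \Delta_N$.
Letting $N \to \infty$ and then $\eps \to 0$ proves the claim.
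For any bounded real $h$, the claim applies to a multiple of $h - \E(h \mid \K)$ and gives $\E(h w) = \E(h \, \E(w \mid \K))$.
Hence $w = \E(w \mid \K)$.

Finally, let $T$ be $q$-regular, and take $\eps$, $N$, $r$ as in~\eqref{eq:regular}.
Then $\|T^{N+q} x - T^N x\| \leq \eps \|x\| + 2r$ for all $x$.
By~\eqref{eq:transport} with $i = N$ and $i = N+q$,
\[
  \|v_k - v_k \circ \theta^q\|_{L^1} \leq \eps \|v_k\|_{L^1} + 2r + (4N + 2q) \beta .
\]
The norm is weakly lower semicontinuous, so $\|w - w \circ \theta^q\|_{L^1} \leq \eps \rho(F)$ for every $\eps > 0$.
\hfill $\blacksquare$

\medskip

{\em Proof of Theorem~\ref{thm:resonance}.}
Let $\mathcal{R}$ be the closure of the range of $\id - \bT$ in $L^1$.
By~\eqref{eq:KN}, $\rho(g+T)$ is the distance from $g$ to $\mathcal{R}$.
This proves (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

Let $F$ be an integrable perturbation, and let $w$ be given by Proposition~\ref{prop:direction}.
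Lemma~\ref{lem:push}, applied to $\bF$, shows that
\begin{equation}
  \label{eq:distance}
  \operatorname{dist}(M w, \mathcal{R}) \geq (M+1) \rho(F) - \beta \qquad (M \geq 0) .
\end{equation}
Under (iii), $\mathcal{R}$ contains all $\K$-measurable elements of $L^1$, and in particular $M w$.
Letting $M \to \infty$ gives $\rho(F) = 0$, which proves (i).

Next, let $m$ be a period, with partition $(\Omega_j)$, and suppose that $T^m$ is not ergodic.
By Lemma~\ref{lem:nonergodic}, $\rho(a + T^m) > 0$ for some $a$.
Let $g = a$ on $\Omega_0$ and $g = 0$ elsewhere.
On $\Omega_0$ we have $v_{km} = (a + T^m)^k 0$, so $\rho(g+T) > 0$.
This proves necessity in the last two assertions, since $1$ is always a period.

In a weakly mixing environment, trigonometric polynomials are constant, so the ergodicity of $T$ implies (iii).

Suppose finally that the norm is polyhedral and that $T^m$ is ergodic for all periods $m$.
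By Lemma~\ref{lem:regular} and Proposition~\ref{prop:direction}, $w$ is $\theta^q$-invariant for some $q$.
So there is a period $m$, with partition $(\Omega_j)$, such that $M w$ equals a constant $g_j$ on each $\Omega_j$.
The map $(g_0 + T) \circ \dots \circ (g_{m-1} + T)$ is at bounded distance from $T^m$, hence has a fixed point.
This provides vectors $y_j = g_j + T y_{j+1}$, $j \in \Z/m\Z$.
The function $y$ equal to $y_j$ on $\Omega_j$ satisfies $y - \bT y = M w$.
Thus $M w \in \mathcal{R}$ for all $M$, and~\eqref{eq:distance} gives $\rho(F) = 0$.
\hfill $\blacksquare$

\begin{example}
  \label{ex:sharp}
  Weak mixing cannot be relaxed if all norms are allowed.
  Let $f$ be an eigenfunction with eigenvalue $\zeta \neq 1$.
  The rotation $Tx = \bar\zeta x$ of the Euclidean plane $\mathbb{C}$ is ergodic, yet the perturbation $f + T$ has $v_k = k f$.

  Nor can one obtain a solution for every $g$ in (ii).
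  Take $T = -\id$ on $\R$, and let the $g \circ \theta^k$ be independent uniform signs.
  Then $(v_k)$ is a simple random walk.
  A measurable solution $u$ would give $|v_k| \leq |u| + |u| \circ \theta^k$, and the laws of the $v_k$ would be tight, which they are not.
\end{example}

\section{FIXED POINT PROBLEMS IN ARBITRARY ENVIRONMENTS}

\subsection{Bounded Orbits and Stationary Solutions}

We now consider the recursion
\begin{equation}
  \label{eq:forced}
  x_{k+1} = g_k + T x_k ,
\end{equation}
where the sequence $(g_k)$ need not be stationary.
We call $(g_k)$ {\em trigonometric} if $g_k$ is the real part of a finite sum $\sum_j \zeta_j^k a_j$ with $|\zeta_j| = 1$.

\begin{theorem}
  \label{thm:uniform}
  For a nonexpansive self-map $T$ of a finite-dimensional normed space, the following are equivalent:
  \begin{enumerate}
    \item for every trigonometric sequence $(g_k)$, the solutions of~\eqref{eq:forced} satisfy $x_k / k \to 0$;
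    \item $\rho(F) = 0$ for every environment and every integrable perturbation $F$ of $T$;
    \item for every $M > 0$, there are $N \geq 1$ and $r \geq 0$ such that $\|T^N x\| \leq \|x\| - M N$ whenever $\|x\| \geq r$;
    \item for every $\alpha \geq 0$, there is $C_\alpha$ such that all solutions of~\eqref{eq:forced} with $\sup_k \|g_k\| \leq \alpha$ satisfy $\limsup_k \|x_k\| \leq C_\alpha$;
    \item for every environment and every integrable perturbation $F$ of $T$, there is a measurable $u: \Omega \to \X$ with
    \begin{equation}
      \label{eq:stationary}
      u(\omega) = F_\omega(u(\theta\omega)) .
    \end{equation}
  \end{enumerate}
\end{theorem}

We call $T$ {\em uniformly ergodic} when these conditions hold.
To solve~\eqref{eq:stationary} without any contraction, we iterate Edelstein's construction of asymptotic centers~\cite{Ede72}.

\begin{lemma}
  \label{lem:center}
  If $\sup_k \|v_k(\omega)\| < \infty$ almost surely, then~\eqref{eq:stationary} has a measurable solution.
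\end{lemma}

\begin{proof}
  Call a measurable family of nonempty closed convex sets $D(\omega) \subset \X$ {\em invariant} if $F_\omega(D(\theta\omega)) \subset D(\omega)$.
  Let $D$ be either the constant family $\X$, with the selection $s = 0$, or an invariant family of compact sets, with any measurable selection $s$.
  Define $x_0 = s$ and $x_{k+1}(\omega) = F_\omega(x_k(\theta\omega))$.
  In both cases, $(x_k(\omega))$ is a bounded sequence in $D(\omega)$.
  The function
  \[
    \varphi_\omega(x) := \limsup_k \|x - x_k(\omega)\|
  \]
  is measurable in $\omega$, and convex, continuous and coercive in $x$.
  It satisfies $\varphi_\omega(F_\omega x) \leq \varphi_{\theta\omega}(x)$.

  Let $c(\omega)$ be its minimum on $D(\omega)$, and let $D'(\omega)$ be the compact convex set of minimizers.
  Both are measurable by the measurable maximum theorem~\cite[Ch.~18]{AB06}.
  (When $D = \X$, it suffices to minimize over the ball of radius $2 \sup_k \|v_k(\omega)\|$.)
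  We have $c \leq c \circ \theta$, and both sides have the same law, so $c = c \circ \theta$.
  It follows that $D'$ is invariant.

  We claim that $D'(\omega)$ is a point or has smaller dimension than $D(\omega)$.
  If $c(\omega) = 0$, then $D'(\omega)$ consists of the limit of $(x_k(\omega))$.
  Suppose that $c(\omega) > 0$ and that the two sets have the same affine hull.
  Take $x$ in the relative interior of $D'(\omega)$, and a cluster point $y \in D(\omega)$ of $(x_k(\omega))$ with $\|x - y\| = c(\omega)$.
  For small $t > 0$, the point $x + t(x-y)$ lies in $D'(\omega)$, although $\varphi_\omega$ is at least $(1+t) c(\omega)$ there.
  This contradiction proves the claim.

  Starting from $\X$ and repeating the construction $\dim \X$ times, we reach an invariant family of singletons.
\end{proof}

\medskip

{\em Proof of Theorem~\ref{thm:uniform}.}
(i)$\Rightarrow$(ii).
Let $g$ be a trigonometric polynomial on an environment.
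The sequence $g_k = g(\theta^{-k}\omega)$ is trigonometric, and the solution of~\eqref{eq:forced} with $x_0 = 0$ is $x_k = v_k(\theta^{1-k}\omega)$.
Hence $v_k / k \to 0$ in probability, so $\rho(g+T) = 0$.
Theorem~\ref{thm:resonance} now gives (ii).

(ii)$\Rightarrow$(iii).
Suppose that (iii) fails for some $M$, and fix $N$.
There are points $x$ of arbitrarily large norm whose iterates $x_i = T^i x$ satisfy $\|x_i\| \geq \|x_N\| > \|x\| - MN$ for $i \leq N$.
Define $y_0 = 0$ and, for $i < N$,
\[
  y_{i+1} = g_i + T y_i , \quad g_i = (M+1) \frac{x_{i+1} - T y_i}{\|x_{i+1} - T y_i\|} .
\]
Since $\|y_i\| \leq (M+1) N$, the denominators exceed $M+1$ when $\|x\|$ is large.
Then $\|x_{i+1} - y_{i+1}\| \leq \|x_i - y_i\| - (M+1)$, and therefore
\[
  \|y_N\| \geq \|x_N\| - \|x\| + (M+1) N \geq N .
\]

Let $\Omega$ be the compact space of two-sided sequences in the closed ball of radius $M+1$.
Let $\theta$ be the shift and $F_\omega = \omega_0 + T$.
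We have just shown that $\max_\Omega \|v_N\| \geq N$ for all $N$.
For a subadditive sequence of continuous functions $a_N$ over a continuous self-map of a compact metric space, $\lim_N \max a_N / N$ is the supremum of $\lim_N \int a_N \, d\mu / N$ over the ergodic invariant probability measures $\mu$~\cite{Sch98,SS00}.
So some ergodic measure gives $\rho(F) > 0$, and (ii) fails.

(iii)$\Rightarrow$(iv) and (v).
Take $M$, $N$, $r$ as in (iii), so that $\|T^N x\| \leq \max(\|x\| - MN, r)$ for all $x$.
Consider any sequence with $\|x_{i+1} - T x_i\| \leq b_i$, and put $\sigma_{j,k} = \sum_{j \leq i < k} (b_i - M)$.
By~\eqref{eq:shadow}, for $k \geq N$,
\[
  \|x_k\| \leq \max(\|x_{k-N}\|, r + MN) + \sigma_{k-N,k} .
\]
For $k < N$ we have $\|x_k\| \leq MN + \|x_0\| + \sigma_{0,k}$.
Induction gives, for all $k$,
\begin{equation}
  \label{eq:bound}
  \|x_k\| \leq MN + \max\Big( \|x_0\| + \sigma_{0,k}, \; r + \max_{j \leq k} \sigma_{j,k} \Big) .
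\end{equation}
Taking $M = \alpha + 1$ and $b_i = \alpha$ proves (iv).

For (v), we argue as in Loynes' construction of stationary queues~\cite{Loy62}.
Take $M > \beta$ and apply~\eqref{eq:bound} to $x_i = v_i(\theta^{k-i}\omega)$, $0 \leq i \leq k$.
This gives
\[
  \|v_k(\omega)\| \leq MN + r + \sup_{j \geq 0} \sum_{i<j} \big( b(\theta^i\omega) - M \big) .
\]
The right-hand side is almost surely finite by the ergodic theorem, so Lemma~\ref{lem:center} applies.

The implication (iv)$\Rightarrow$(i) is immediate.
Finally, a solution of~\eqref{eq:stationary} gives $\|v_k\| \leq \|u\| + \|u\| \circ \theta^k$.
Then $v_k / k \to 0$ in probability, which proves (v)$\Rightarrow$(ii).
\hfill $\blacksquare$

\subsection{Reduction to Constant Perturbations}

For several classes of maps, uniform ergodicity can be read from the sets $\S_\alpha$.

\begin{theorem}
  \label{thm:regular}
  Let $T$ be a $q$-regular nonexpansive self-map of a finite-dimensional normed space.
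  Then $T$ is uniformly ergodic if, and only if, $T^q$ is ergodic.
  In particular:
  \begin{enumerate}
    \item an averaged or firmly nonexpansive map is uniformly ergodic if, and only if, it is ergodic;
    \item for a polyhedral norm, a nonexpansive map is uniformly ergodic if, and only if, all its powers are ergodic.
  \end{enumerate}
\end{theorem}

\begin{proof}
  If some power $T^m$ is not ergodic, the proof of Theorem~\ref{thm:resonance} gives a perturbation with positive escape rate in the cyclic environment $\Z/m\Z$.
  So all powers of a uniformly ergodic map are ergodic.

  Conversely, condition (iii) of Theorem~\ref{thm:uniform} passes from $T^q$ to $T$.
  It is thus enough to prove this condition when $T$ is ergodic and $1$-regular.
  Fix $M > 0$.
  By Theorem~\ref{thm:hochart}, the norm is bounded on $\S_{8M}(T)$ by some $C > 0$.
  Choose an integer $\ell \geq 2C/M$.
  By $1$-regularity, there is a positive multiple $N_0$ of $\ell$ such that, for $\|x\|$ large, the iterates $x_i = T^i x$ satisfy
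  \[
    \|x_{i+1} - x_i\| \leq \|x\| / (8\ell) \qquad (i \geq N_0) .
  \]
  Put $N = 2 N_0$.
  Take $\|x\|$ so large that, in addition, $\|x\|/8 + C \leq (\|x\| - MN)/4$.
  Suppose that $\|x_N\| > \|x\| - MN$.

  Let $N_0 \leq j \leq N - \ell$ and $z = x_j / \|x_j\|$.
  By ergodicity there is $y$ with $y = 8Mz + Ty$, and $\|y\| \leq C$.
  For $j < i \leq j + \ell$,
  \[
    \|(x_i - y) - x_j\| \leq \|x\|/8 + C \leq \|x_j\|/4 .
  \]
  So any form $\xi$ that norms $x_i - y$ satisfies $\xi(z) \geq 1/2$.
  It follows that
  \begin{align*}
    \|x_{i-1} - y\| &\geq \|x_i - Ty\| \geq \xi(x_i - y + 8Mz) \\
    &\geq \|x_i - y\| + 4M .
  \end{align*}
  Summing over $i$ gives
  \[
    \|x_{j+\ell}\| \leq \|x_j\| - 4M\ell + 2C \leq \|x_j\| - 3M\ell .
  \]
  Adding these inequalities for $j = N_0, N_0 + \ell, \dots, N - \ell$, we get $\|x_N\| \leq \|x\| - 3MN_0 < \|x\| - MN$, a contradiction.

  The two special cases follow from Lemma~\ref{lem:regular}.
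\end{proof}

Recall that a set-valued map $A: \X \rightrightarrows \X$ is {\em accretive} if $\|x - y + t(f - h)\| \geq \|x - y\|$ for all $f \in A(x)$, $h \in A(y)$ and $t > 0$.
It is {\em $m$-accretive} if, in addition, $\id + A$ is onto.
By~\cite[Th.~1]{Hoc16}, such a map is surjective exactly when preimages of bounded sets are bounded.
That condition is the restriction of (ii) below to constant sequences.

\begin{corollary}
  \label{cor:accretive}
  For an $m$-accretive map $A$ on a finite-dimensional normed space $\X$, the following are equivalent:
  \begin{enumerate}
    \item $\range(A) = \X$;
    \item for every $\alpha \geq 0$, there is $C_\alpha$ such that $\limsup_k \|x_k\| \leq C_\alpha$ whenever $x_k + g_k \in x_{k+1} + A(x_{k+1})$ and $\|g_k\| \leq \alpha$ for all $k$;
    \item for every environment and every $g \in L^1$, there is a measurable $u$ with $u \circ \theta + g \in u + A(u)$.
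  \end{enumerate}
\end{corollary}

\begin{proof}
  The resolvent $T = (\id + A)^{-1}$ is firmly nonexpansive, and $\range(\id - T) = \range(A)$.
  Under (i), $T$ is therefore uniformly ergodic.
  The sequences in (ii) satisfy $\|x_{k+1} - T x_k\| \leq \alpha$, and the inclusion in (iii) is~\eqref{eq:stationary} for $F_\omega x = T(x + g(\omega))$.
  So Theorem~\ref{thm:uniform} gives (ii) and (iii).
  Conversely, (ii) implies (i) by the result just quoted, and (iii) implies (i) by taking a one-point environment.
\end{proof}

\section{APPLICATION TO GAMES WITH TIME-DEPENDENT PAYMENTS}

\subsection{Stochastic Games in a Stationary Environment}

Consider a game on $[n] = \{1,\dots,n\}$, $n \geq 2$, with payments $r_i^{ab}$ and transition probabilities $P_{ij}^{ab}$.
Its dynamic programming operator, assumed finite, is
\[
  T_i(x) = \inf_{a \in A_i} \sup_{b \in B_i} \Big( r_i^{ab} + \sum_{j} P_{ij}^{ab} x_j \Big) .
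\]
As in~\cite{Hoc16}, a {\em Shapley operator} is any order-preserving self-map of $\R^n$ that commutes with the addition of multiples of $e$.
It induces a nonexpansive map $[T]$ on $\R^n / \R e$, equipped with the polyhedral norm $\Hnorm{x} = \max_i x_i - \min_i x_i$.
We call $T$ ergodic when $[T]$ is.
By~\cite[Th.~9]{Hoc16}, this holds exactly when $T$ has {\em bounded slice spaces}, meaning that $\Hnorm{\cdot}$ is bounded on each set
\[
  \{x \in \R^n \mid \alpha e + x \leq T(x) \leq \alpha' e + x\}, \quad \alpha, \alpha' \in \R .
\]

Given an environment, let the payments at stage $k$ be $r_i^{ab}(\theta^k \omega)$, where $\omega$ is announced to both players before the game starts.
Let $F_\omega$ be the operator with payments $r_i^{ab}(\omega)$.
The value of the $k$-stage game, when it exists, is the vector $v_k(\omega)$ of~\eqref{eq:value}.
Moreover,
\[
  \sup_x \|F_\omega(x) - T(x)\|_\infty \leq \sup_{i,a,b} |r_i^{ab}(\omega) - r_i^{ab}| .
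\]
In this section, an integrable perturbation of $T$ is any measurable family of Shapley operators $F_\omega$ for which the left-hand side is integrable.
Perturbations may thus depend on the actions as well as on the state and the stage.

\subsection{Ergodicity Conditions}

Put $s_n = \binom{n}{\lfloor n/2 \rfloor}$.

\begin{theorem}
  \label{thm:game-mean}
  Let $T$ be a Shapley operator on $\R^n$, and fix an environment.
  The following are equivalent:
  \begin{enumerate}
    \item for every integrable perturbation of $T$, there is $\lambda \in \R$ such that $v_k / k \to \lambda e$ almost surely;
    \item the same holds for the perturbations $g + T$ with $g: \Omega \to \R^n$ bounded and measurable;
    \item $T^m$ has bounded slice spaces for every period $m \leq s_n$ of the environment.
  \end{enumerate}
\end{theorem}

Independent sequences, mixing processes and irrational rotations have no period other than $1$.
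In these environments, (iii) is exactly Hochart's condition.

\begin{theorem}
  \label{thm:game-equation}
  For a Shapley operator $T$ on $\R^n$, the following are equivalent:
  \begin{enumerate}
    \item for every environment and every integrable perturbation of $T$, there are measurable maps $\lambda: \Omega \to \R$ and $u: \Omega \to \R^n$ with
    \[
      F_\omega(u(\theta\omega)) = \lambda(\omega) e + u(\omega) ;
    \]
    \item for every sequence $(F_k)$ of Shapley operators at uniformly bounded distance from $T$, the sequence $\Hnorm{F_0 \circ \dots \circ F_k (0)}$ is bounded;
    \item $T^m$ has bounded slice spaces for $1 \leq m \leq s_n$.
  \end{enumerate}
  If $T$ comes from a game with $\inf_{i,a,b} P_{ii}^{ab} > 0$, these conditions hold if, and only if, $T$ has bounded slice spaces.
\end{theorem}

Positive holding probabilities are a classical way to remove periodicity in Markov decision processes, see~\cite{FST78}.
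The bound $s_n$ comes from the next proposition.
The same number bounds the periods of periodic points of Shapley operators~\cite{LS05}, and the antichain argument and Example~\ref{ex:period} follow that theory.

\begin{proposition}
  \label{prop:period}
  Let $T$ be a Shapley operator on $\R^n$.
  If $T^m$ is not ergodic, then $T^p$ is not ergodic for some divisor $p \leq s_n$ of $m$.
\end{proposition}

\begin{proof}
  Let $e_J$ be the indicator vector of $J \subset [n]$.
  Define order-preserving maps on the subsets of $[n]$ by
  \begin{align*}
    \Phi(J) &= \{ i \mid \textstyle\inf_{t \geq 0} T_i(-t e_{J^c}) > -\infty \} , \\
    \Psi(I) &= \{ i \mid \textstyle\sup_{t \geq 0} T_i(t e_{I^c}) < +\infty \} .
  \end{align*}
  By~\cite[Th.~2.1]{AGH20}, $T$ fails to be ergodic if, and only if, there are disjoint nonempty sets $I \subset \Psi(I)$ and $J \subset \Phi(J)$.

  If $I \cap J = \emptyset$, then $t + T_i(-t e_{J^c}) \leq T_i(t e_{I^c})$ for $t \geq 0$, so $\Psi(I) \cap \Phi(J) = \emptyset$.
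  Next, suppose that, as $t \to \infty$, a vector $x(t)$ stays bounded on $J$ and tends to $-\infty$ off $J$.
  Up to bounded terms, it lies between two vectors $-t_1 e_{J^c}$ and $-t_2 e_{J^c}$ with $t_1, t_2 \to \infty$.
  Hence $T(x(t))$ stays bounded on $\Phi(J)$ and tends to $-\infty$ elsewhere.
  This and the symmetric argument show that the maps associated with $T^m$ are $\Phi^m$ and $\Psi^m$.

  Take disjoint nonempty sets $I \subset \Psi^m(I)$ and $J \subset \Phi^m(J)$.
  Iterating $\Psi^m$ and $\Phi^m$, we may assume that both inclusions are equalities.
  The least period $p$ of $J$ under $\Phi$ divides $m$.
  A periodic orbit of an order-preserving map is an antichain, so $p \leq s_n$ by Sperner's theorem.
  The set $I' = \bigcup_{j \geq 0} \Psi^{jp}(I)$ is disjoint from $J = \Phi^p(J)$.
  It satisfies $I' \subset \Psi^p(I')$, because $\Psi^m(I) = I$.
  Thus $T^p$ is not ergodic.
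\end{proof}

\medskip

{\em Proof of Theorem~\ref{thm:game-mean}.}
An integrable perturbation of $T$ induces one of $[T]$.
The largest coordinate of $v_k$ is subadditive, so its quotient by $k$ converges almost surely to a finite constant $\lambda$, as in~\cite{Vin97}.
Hence $v_k / k$ converges to a multiple of $e$ exactly when $\Hnorm{v_k} / k \to 0$.

Divisors of a period are periods.
By Proposition~\ref{prop:period}, (iii) therefore says that $[T]^m$ is ergodic for every period $m$.
Since trigonometric polynomials are bounded, the equivalences follow from the polyhedral case of Theorem~\ref{thm:resonance}.
\hfill $\blacksquare$

\medskip

{\em Proof of Theorem~\ref{thm:game-equation}.}
By Proposition~\ref{prop:period} and Theorem~\ref{thm:regular}, (iii) says that $[T]$ is uniformly ergodic.
In that case, (i) follows by lifting a solution of~\eqref{eq:stationary} to $\R^n$.
Assertion (ii) follows from~\eqref{eq:bound}, with $x_0 = 0$ and $M$ larger than all the $b_i$.

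If $T^m$ is not ergodic, the proof of Theorem~\ref{thm:resonance} gives an $m$-periodic additive perturbation for which $\Hnorm{v_k}$ grows linearly.
It violates both (i) and (ii).

Finally, if $P_{ii}^{ab} \geq \delta$ for all $i,a,b$ and some $\delta \in (0,1)$, then $(T - \delta \, \id)/(1-\delta)$ is a Shapley operator.
So $[T]$ is averaged, and Theorem~\ref{thm:regular} applies.
\hfill $\blacksquare$

\begin{example}
  \label{ex:period}
  The bound $s_n$ is optimal in both theorems, for every $n \geq 2$.
  Let $2 \leq p \leq s_n$, and choose distinct sets $J_j \subset [n]$, $j \in \Z/p\Z$, of size $\lfloor n/2 \rfloor$.
  Put $\gamma(J_j) = J_{j+1}$, $\gamma(J) = [n]$ if $|J| > \lfloor n/2 \rfloor$, and $\gamma(J) = \emptyset$ otherwise.
  The map $\gamma$ is order-preserving.
  Consider the deterministic game with operator
  \[
    T_i(x) = \max_{J : \, i \in \gamma(J)} \; \min_{l \in J} x_l .
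  \]
  Here $\Phi(J) = \gamma(J)$ and $\Psi(I) = \gamma(I^c)^c$.
  By the proof of Proposition~\ref{prop:period}, $T^m$ fails to be ergodic exactly when $\gamma^m$ fixes a nonempty proper subset of $[n]$, that is, when $p$ divides $m$.

  This game is thus ergodic, and it satisfies the conditions of Theorem~\ref{thm:game-mean} in exactly those environments that do not have $p$ as a period.
  For $p = s_n$, all the powers $T^m$ with $m < s_n$ have bounded slice spaces.
  Yet some perturbation of period $s_n$ makes the gap between the largest and the smallest value grow linearly.
\end{example}

\end{document}
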